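# Network-Level Cooperation with Batteries of Any Capacity: The Stability Region up to Critical Curves, and a Gain from Finite Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting source and relay, each with its own traffic, share a collision channel with erasures by random access. For unlimited batteries, Pappas et al. gave inner and outer bounds on the stability region. We determine the region, apart from finitely many critical curves, for every pair of battery capacities, finite or unlimited. Arrivals, harvesting and access are Bernoulli, with probabilities strictly between 0 and 1. With unlimited batteries the region is the known outer bound. With a finite battery the same formula, evaluated at the finite-battery attempt rates, becomes an *inner* bound, and we bound the excess explicitly. Hence limited storage loses no part of the region once the transmission probabilities are optimized. At high enough harvesting rates, it supports traffic that unlimited batteries cannot.

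## I. Introduction

A node that lives on harvested energy can transmit only when it holds both a packet and a unit of energy. Its long-term throughput therefore depends on how fast it harvests and on how much it can store. Jeon and Ephremides [3] studied two such nodes under slotted ALOHA without relaying, including the effect of finite batteries. Inner bounds for a related model with radio-frequency harvesting appear in [4].

In network-level cooperation, a relay takes over overheard packets that the destination missed [5]. Pappas, Kountouris, Jeon, Ephremides and Traganitis [1] combined it with random access and unlimited batteries, and bounded the stability region from both sides. They later showed that the bounds have the same union over all transmission probabilities [2], but the gap for fixed probabilities remained. Finite batteries are left as future work in [1].

In this paper we treat the network of [1] with arbitrary capacities, assuming that all arrival, harvesting and access probabilities lie in $(0,1)$. We give sufficient and necessary conditions that match outside finitely many curves. We also prove that a saturated node with a finite battery collides with a stable competitor strictly less often than independence would predict. As a result, a finite battery can carry the network past the curved boundary found in [2].

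Two features complicate the analysis. Dummy packets consume energy, so the dominant systems of [6] do not dominate. Also, an unlimited battery may diverge while the queues are stable. We use induced chains [7], averaging over the stationary laws of a compact chain as in [8], and the indistinguishability argument of [6]. For two finite batteries our criterion has the form of Ozawa's theorem on two-dimensional quasi-birth-and-death processes [9]. That theorem neither covers an unlimited battery nor compares the region with the bounds of [1]. The collision inequality builds on the time-reversal proof of the output theorem for queues [10], [11]. Its upper bound is suggested by the interchangeability of arrival and service rates in finite queues [12].

Section II describes the network, and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. System Model

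The source $S$ and the half-duplex relay $R$ send to a destination $D$ in slotted time. Throughout, $i$ is one of $S,R$ and $j$ is the other. Node $i$ has a queue $Q_i$ and a battery $B_i$ of capacity $K_i\in\{1,2,\dots,\infty\}$. The model of [1] is $K_S=K_R=\infty$.

Packet arrivals $A_i^t$, energy arrivals $H_i^t$ and access decisions $U_i^t$ are independent Bernoulli variables with means $\lambda_i,\delta_i,q_i\in(0,1)$. The transmission indicator and the battery obey
$$T_i^t=U_i^t\,\mathbf 1\{Q_i^t>0,\ B_i^t>0\},\qquad B_i^{t+1}=\min(K_i,\ B_i^t-T_i^t+H_i^t).\tag{1}$$

Simultaneous transmissions fail. A lone transmission of $S$ reaches $D$ with probability $p_{SD}$, and is instead handed to $R$ with probability $r=(1-p_{SD})p_{SR}$. A lone transmission of $R$ succeeds with probability $p_{RD}$. We put $\alpha_S=p_{SD}+r$ and $\alpha_R=p_{RD}$, both assumed positive, and $\theta=r/\alpha_S$. Thus
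$$Q_j^{t+1}=Q_j^t-T_j^t(1-T_i^t)\xi_j^t+T_i^t(1-T_j^t)\zeta_j^t+A_j^t.\tag{2}$$
Here $\xi_j$ and $\zeta_R\le\xi_S$ are channel indicators with means $\alpha_j$ and $r$, and $\zeta_S=0$. The channel is independent across slots and of all other inputs. The *loads* are
$$a_S=\frac{\lambda_S}{\alpha_S},\qquad a_R=\frac{\lambda_R+\theta\lambda_S}{\alpha_R}.\tag{3}$$

A node is *saturated* if its queue never empties. Its battery is then a birth–death chain. With $\rho_i=\delta_i(1-q_i)/[q_i(1-\delta_i)]$, the stationary law, when it exists, satisfies $\pi(k)=\pi(0)\rho_i^k/(1-q_i)$ for $1\le k\le K_i$ (see also [13]). The saturated attempt rate is therefore
$$m_i=\frac{q_i\sum_{k=1}^{K_i}\rho_i^k}{1-q_i+\sum_{k=1}^{K_i}\rho_i^k}\quad(K_i<\infty),\qquad m_i=\min(\delta_i,q_i)\quad(K_i=\infty).\tag{4}$$

If the nodes attempt at rates $x_S,x_R$ and collide at rate $c$, the service rates left for external traffic are
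$$s_S=\alpha_S(x_S-c),\qquad s_R=\alpha_R(x_R-c)-r(x_S-c).\tag{5}$$
Let $\mu_S,\mu_R$ be their values at $(x_S,x_R,c)=(m_S,m_R,m_Sm_R)$.

Following [14], the network is *stable* if, from every initial state, $(Q_S^t,Q_R^t)$ converges in law to a proper distribution. It is *substable* if, from every initial state, this sequence is bounded in probability.

## III. Main Results

Let $\ell_i(\lambda_j)$ be the value of $\lambda_i$ that solves the linear equation
$$(1-m_i)a_i+m_ia_j=m_i(1-m_i),\tag{6}$$
and set
$$\mathcal R_i=\{\lambda:\ a_j<m_j(1-m_i),\ \lambda_i<\ell_i(\lambda_j)\},\qquad \mathcal R=\mathcal R_S\cup\mathcal R_R.\tag{7}$$
For unlimited batteries, $\mathcal R$ is the outer bound of [1].

For $0<\lambda_j<\mu_j$, define a threshold $\sigma_i(\lambda_j)$ as follows.

- If $K_i=\infty$, then $\sigma_i=\ell_i$.
- If $K_i<\infty$, form the *reduced chain*: saturate node $i$ and, if $K_j=\infty$, remove the energy constraint of node $j$. Then $\sigma_i$ is the stationary value of $s_i$ in this chain.
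- There is one *exceptional case*, namely $i=S$, $K_S<\infty=K_R$ and $r>\alpha_R$. Here $\sigma_S$ is the smaller of that stationary value and $f(\delta_R)$, where
$$f(x)=\alpha_S\,\frac{\alpha_R(x-m_S)-\lambda_R}{r-\alpha_R}.\tag{8}$$

The reduced chain is positive recurrent by Lemma IV.4. It has one queue and finitely many battery states, so matrix-geometric methods [15] compute $\sigma_i$. Put
$$\mathcal L_i=\{\lambda:\ \lambda_j<\mu_j,\ \lambda_i<\sigma_i(\lambda_j)\},\qquad \mathcal L=\mathcal L_S\cup\mathcal L_R.\tag{9}$$

The first two propositions hold for all capacities.

**Proposition III.1.** *If $\lambda\in\mathcal L$, the network is substable. It is stable if, in addition, at least one battery is finite or $\delta_S-a_S\ne\delta_R-a_R$.*

*Proof.* See Section IV-C. ∎

**Proposition III.2.** *From every initial state, a queue tends to infinity with positive probability in each of the following cases:*

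1. *$\lambda_S>\mu_S$ and $\lambda_R>\mu_R$;*
2. *$\lambda_j<\mu_j$ and $\lambda_i>\sigma_i(\lambda_j)$ for some $i$;*
3. *$K_i=\infty$, $\lambda_j=\mu_j$ and $\lambda_i>\mu_i$ for some $i$.*

*Proof.* See Section IV-D. ∎

Every rate pair covered by neither proposition lies on the graph of some $\sigma_i$ or on a line $\lambda_i=\mu_i$. We next compare $\mathcal L$ with the explicit region (7).

**Proposition III.3.** *For all capacities $\mathcal R\subseteq\mathcal L$, with equality if $K_S=K_R=\infty$. If $K_i<\infty$ and $0<\lambda_j<\mu_j$, then*
$$\ell_i(\lambda_j)<\sigma_i(\lambda_j)\le\ell_i(\lambda_j)+\frac{\min(\delta_i,q_i)-m_i}{1-m_i}.\tag{10}$$

*Proof.* See Section IV-B. ∎

By (4), the last term decays exponentially in $K_i$ if $\delta_i\ne q_i$, and is $O(1/K_i)$ otherwise.

Finally, let the *closure* $\mathcal C(K_S,K_R)$ be the union of $\mathcal L$ over $(q_S,q_R)\in(0,1)^2$. The curved part of its boundary for unlimited batteries [2] is
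$$\Gamma=\{\lambda\in(0,1)^2:\ \sqrt{a_S}+\sqrt{a_R}=1,\ \sqrt{a_S}<\delta_S,\ \sqrt{a_R}<\delta_R\}.$$
This arc is nonempty when $\delta_S+\delta_R>1$ and $\alpha_R\delta_R^2>r(1-\delta_R)^2$.

**Proposition III.4.**

*(a) For all capacities, $\mathcal C(\infty,\infty)\subseteq\mathcal C(K_S,K_R)$.*

*(b) With two unlimited batteries, no transmission probabilities stabilize a point with $\sqrt{a_S}+\sqrt{a_R}>1$. If $K_i<\infty$ and $\lambda\in\Gamma$, some transmission probabilities make the network stable at $\lambda$ and keep it stable when $\lambda_i$ is slightly increased.*

*(c) Let $p_{SD}=0$, $p_{SR}=p_{RD}=1$, $K_S<\infty=K_R$ and $m_S<\delta_R$. As $q_R\uparrow1$ and $\lambda_R\downarrow0$,*
$$\sigma_S(\lambda_R)\to m_S(1-m_S)+(q_S-m_S)(\delta_S-m_S).\tag{11}$$

*Proof.* See Section IV-E. ∎

For example, take $\delta_R>1/2$ and $q_S=\delta_S=(K_S+1)/(2K_S+1)$ in (c). Then $m_S=1/2$, and the limit is $\frac14[1+(2K_S+1)^{-2}]$. A unit battery at the source thus supports rates arbitrarily close to $5/18$, while unlimited batteries support none above $1/4$.

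## IV. Analysis

Call the queues and the unlimited batteries the *unbounded coordinates*. We allow each of them the value $\infty$, which it then keeps forever. Their increments in (1) and (2) remain well defined, and $Q_i=\infty$ describes a saturated node. The enlarged state space is compact, and the update is continuous in the state $X$.

A *face* consists of all states with a prescribed set of infinite coordinates. The chain is irreducible and aperiodic on each face. Indeed, it can stay put, and it can raise any finite coordinate alone, up to its capacity. It can also bring all finite coordinates to zero, first at $S$ and then at $R$, by lone successful transmissions, with a packet or an energy unit arriving when needed.

Each face therefore carries at most one stationary law, which we call *pure*. There are finitely many pure laws. Every stationary law is a mixture of some of them, its *components*.

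Under a stationary law put $x_i=\mathrm E T_i$ and $c=\mathrm E\,T_ST_R$, and let $d(\cdot)$ denote the mean increment, or drift. Define
$$W_S=Q_S/\alpha_S,\qquad W_R=(Q_R+\theta Q_S)/\alpha_R,\qquad w_i=\delta_i-a_i.$$
Then
$$d(Q_i)=\lambda_i-s_i,\qquad d(W_i)=a_i-x_i+c,\qquad d(B_i)=\delta_i-x_i\quad(\text{if }K_i=\infty).\tag{12}$$
We use three facts repeatedly.

**(F1)** Under a pure law, an unbounded coordinate $Y$ that is finite has zero drift. This is because $(Y^n-Y^0)/n$ is bounded and tends to zero in probability.

**(F2)** Let $P$ be the transition kernel. For any states $z_n$, all limit points of $n^{-1}\sum_{t<n}P^t(z_n,\cdot)$ are stationary. Almost surely, so are all limit points of the empirical laws of $X^0,\dots,X^{n-1}$, which we call *path limits*. This follows from the strong law for bounded martingale differences, applied to a countable dense set of continuous functions. By the same law, average increments converge along the corresponding subsequence to the drifts. In particular, a coordinate that starts finite has nonnegative drift under every path limit.

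**(F3)** Under a pure law with $Q_i=\infty$, we have $x_i=m_i$ if $B_i<\infty$, and $x_i=q_i\ge m_i$ otherwise. If both queues are infinite, the nodes are independent and $c=x_Sx_R$. If the chain starts with $Q_i=\infty$ and $B_i<\infty$, every component of a path limit has $x_i=m_i$. Indeed, $x_i>m_i$ requires $K_i=\infty$ and $m_i=\delta_i$, and then $d(B_i)\ge0$ excludes it.

The next lemma is the indistinguishability argument of [6].

**Lemma IV.1.** *Let $\mathcal Y$ be a nonempty set of unbounded coordinates that are finite on a face $F$. Take a state of $F$ and set these coordinates to $\infty$. Suppose that, almost surely, each has positive drift under every path limit of the resulting chain. Then, from every state of $F$, they tend to infinity with positive probability. In particular, $F$ carries no stationary law.*

*Proof.* In the modified chain the partial sums of their increments tend to $+\infty$. For some $n$, with positive probability, all these sums always exceed $-n$. Started at $n$ instead of $\infty$, the coordinates never vanish on this event, so they have the same increments. Irreducibility finishes the proof. ∎

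### A. Collisions with a Saturated Node

We view node $j$ as driven by its own inputs $(A_j,H_j,U_j,\xi_j,\zeta_j)$ and by the interference $I^t=T_i^t$. Let $N^t=\sum_{u=0}^tT_j^u$. This count depends on the interference only through $I^0,\dots,I^{t-1}$. For either node, let $\tilde H=H\,\mathbf 1\{B-T<K\}$ be the energy accepted by a battery at a finite level.

**Lemma IV.2.** *Run two copies of a node with the same own inputs and initial battery, with $Q^0\le Q'^0$ and $I^t\le I'^t$ for all $t$. Then $N^t\le N'^t$ for all $t$.*

*Proof.* We show by induction that $Q\le Q'$ and $B\ge B'$.

If $T>T'$, then $Q'\ge Q>0$ forces $B'=0$. Hence $B-T\ge B'-T'$ in all cases. This preserves the battery order and gives $\tilde H\le\tilde H'$.

The increment in (2) is nondecreasing in $I$, and it falls by zero or one when $T$ changes from 0 to 1. So the queue order is preserved if $T\ge T'$. If $T<T'$, then $B\ge B'>0$ forces $Q=0<Q'$, and the order is again preserved.

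For a finite initial level, the claim now follows from $N^t=B^0+\sum_{u\le t}\tilde H^u-B^{t+1}$. For $B=\infty$, the queue order gives $T\le T'$ directly. ∎

Taking $Q'^0=\infty$ shows that, under every stationary law,
$$x_i\le m_i\quad\text{if }K_i<\infty.\tag{13}$$

**Lemma IV.3.** *Consider a pure law with $Q_i=\infty$ and $Q_j<\infty$, and let $\Delta=x_ix_j-c$. If $K_i=\infty$, then $\Delta=0$. If $K_i<\infty$, then*
$$0<\Delta\le\min(\delta_i,q_i)-m_i.$$

*Proof.* If $B_i=\infty$, then $I^t=U_i^t$ and $\Delta=0$. Assume $B_i<\infty$, and drop the index $i$ from $B,K,q,\delta,\rho,m$. Start $B$ from its stationary law $\pi$, and node $j$ from a fixed state of the face. The chain converges to the given pure law, and $I$ is independent of the own inputs of node $j$.

*Step 1: time reversal.* For $u,v\in\{0,1\}$,
$$\pi(k)\Pr\nolimits_k(I^0=u,\tilde H^0=v,B^1=k')=\pi(k')\Pr\nolimits_{k'}(I^0=v,\tilde H^0=u,B^1=k).$$
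For $u=v$ only $k=k'$ is possible, and the identity is trivial. For $u\ne v$ it is detailed balance. Multiplying along paths shows that, given $B^t=k$, the sequence $(I^{t-1},\dots,I^0)$ has the law of $(\tilde H^0,\dots,\tilde H^{t-1})$ for a battery started at $k$.

If $K=\infty$, then $\tilde H=H$ and this law does not depend on $k$. Hence $T_j^t$ is independent of $I^t$, and $\Delta=0$.

Let $K<\infty$ from now on. Under common inputs, a saturated battery that starts higher stays at least as high and accepts no more energy in any slot. By Lemma IV.2,
$$\psi_t(k)=\mathrm E[N^t\mid B^t=k]$$
is therefore nonincreasing in $k$. Put $g_t=\psi_t(0)-\psi_t(1)\ge0$.

*Step 2: a telescoping identity.* Let $\phi_t=\mathrm E[T_j^t\mid B^t=0]$. By reversibility, given $B^t=0$, the level $B^{t-1}$ is 1 with probability $\delta$ and 0 otherwise. Given $B^{t-1}$, the variables $N^{t-1}$ and $B^t$ are independent. Thus
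$$\psi_t(0)=\phi_t+\psi_{t-1}(0)-\delta g_{t-1}.$$
Since $\psi_0(0)=\phi_0$ and $\psi_n(0)\ge\mathrm EN^n$, summation gives
$$\sum_{t\le n}\phi_t\ge\mathrm EN^n+\delta\sum_{t<n}g_t.$$
Also $\mathrm E[I^tT_j^t]=q\,(\mathrm ET_j^t-\pi(0)\phi_t)$ and $m=q(1-\pi(0))$. Averaging over $t$ yields
$$\Delta\ge q\,\pi(0)\,\delta\,\liminf_t g_t.\tag{14}$$

*Step 3: strictness.* Couple the reversed batteries started at 0 and 1 by common inputs. With probability $((1-q)\delta)^K$, their first $K$ steps all have $U=0$ and $H=1$. They then meet at level $K$, and the two interference sequences differ only in slot $t-K$.

On this event, the common earlier interference has the law of the past given $B^{t-K}=K$. So the probability that both copies of node $j$ have $Q_j=1$ and $B_j\ge1$ at time $t-K$ tends to a positive limit.

Require further that $U_j=H_j=\xi_j=1$ and $A_j=0$ in that slot, that $U_j=1$ in the next slot, and that $U_j=0$ in any remaining slots up to $t$. One copy delivers its packet at once. The other collides and transmits again, so their counts $N^t$ differ by one. The counts are always ordered, so $\liminf g_t>0$. Now (14) gives $\Delta>0$.

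*Step 4: the upper bound.* Start instead from $B^0=0$, and let $u_k=\Pr(B^t\ge k\mid I^0,\dots,I^{t-1})$. We claim that $u_1\le\delta/q$ and that $u_{k+1}\le\rho u_k$ for $k\ge1$. Both hold at $t=0$.

For the induction, let $v_k$ be the conditional probability that $I^t$ takes a specified value and $B^t-I^t\ge k$. For the value 1, $v_k=qu_{k+1}$. For the value 0, $v_0=1-qu_1\ge1-\delta$ and $v_k=(1-q)u_k$ for $k\ge1$. In both cases $v_{k+1}\le\rho v_k$ for all $k\ge0$. The updated probabilities are
$$u_k'=\frac{\delta v_{k-1}+(1-\delta)v_k}{v_0}\quad(1\le k\le K),\qquad u_k'=0\quad(k>K).$$
They satisfy the claim, because $\delta+(1-\delta)\rho=\delta/q$.

Hence $\Pr(I^t=1\mid I^0,\dots,I^{t-1})=qu_1\le\min(\delta,q)$. It follows that
$$m-c=\lim_t\mathrm E[I^t(1-T_j^t)]\le\min(\delta,q)(1-x_j).$$
Subtracting $m(1-x_j)$ gives $\Delta\le(\min(\delta,q)-m)(1-x_j)$. ∎

Together with (F3), the lemma shows that
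$$c\le x_Sx_R\quad\text{under every pure law with an infinite queue.}\tag{15}$$

### B. Throughput of a Saturated Node

**Lemma IV.4.** *Let $\lambda_j<\mu_j$.*

*(a) Start with $Q_i=\infty$ and all other coordinates finite. Almost surely, every component of every path limit has $Q_j<\infty$ and $s_i=\sigma_i(\lambda_j)$.*

*(b) If $K_i<\infty$, the reduced chain is positive recurrent, and every pure law with $Q_i=\infty$ and $Q_j<\infty$ has $s_i\ge\sigma_i(\lambda_j)$.*

*Proof.* Start with $Q_i=\infty$, with $Q_j$ and $B_i$ finite, and with any $B_j$. All components of a path limit have $x_i=m_i$. When $c=m_ix_j$, the rate $s_j$ in (5) increases with $x_j$. By (F3), a component with $Q_j=\infty$ would therefore have $s_j\ge\mu_j$, and so $d(Q_j)<0$. The other components have $d(Q_j)=0$, while the mixture has $d(Q_j)\ge0$. Hence all components have $Q_j<\infty$ and $s_j=\lambda_j$.

If $K_i<\infty$, this also produces a stationary law for the reduced chain, on taking $B_j=\infty$ when $K_j=\infty$.

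Substituting $(s_S,s_R)$ for $(\lambda_S,\lambda_R)$ in (3) gives the loads $x_S-c$ and $x_R-c$. For a component, the left side of (6) then equals $m_i(1-m_i)+\Delta$. Thus
$$s_i=\ell_i(\lambda_j)+\Delta/\gamma_i,\tag{16}$$
where $\gamma_i\ge1-m_i$ is the coefficient of $\lambda_i$ in (6).

If $K_i=\infty$, then $\Delta=0$ and (a) follows. If both capacities are finite, only one face has $Q_i=\infty$ and $Q_j<\infty$, and both claims follow.

Let $K_i<\infty=K_j$. Besides the law of the reduced chain, the only candidate is a pure law $\nu$ with $B_j<\infty$. By (F1) and (15), it has $x_j=\delta_j\ge m_j$ and $c\le m_i\delta_j$. Outside the exceptional case $s_j$ is nonincreasing in $c$, so $\lambda_j=s_j\ge\mu_j$. This is a contradiction, so $\nu$ does not exist and both claims follow.

In the exceptional case, the equations $x_S=m_S$ and $s_R=\lambda_R$ give $s_S=f(x_R)$, and $f$ is increasing. Let $y$ be the value of $x_R$ in the reduced chain. Then $\sigma_S=f(\min(y,\delta_R))$, which proves (b). If $y<\delta_R$, Lemma IV.1 applied to $B_R$ excludes $\nu$. If $y\ge\delta_R$, both candidates have $x_R\ge\delta_R$, so $d(B_R)\ge0$ forces $x_R=\delta_R$ in every component. Either way (a) holds. ∎

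*Proof of Proposition III.3.* Apply (16) and Lemma IV.3 to a component from Lemma IV.4(a). This gives (10).

Let $\mathcal P_i=\{\lambda_j<\mu_j,\ \lambda_i<\ell_i(\lambda_j)\}$. Then $\mathcal P_i\subseteq\mathcal L_i$, with equality if $K_i=\infty$. It remains to show that $\mathcal P_S\cup\mathcal P_R=\mathcal R$. With $e_i=a_i-m_i(1-m_j)$,
$$\mathcal R_i=\{e_j<0,\ (1-m_i)e_i+m_ie_j<0\},\tag{17}$$
$$\lambda_S-\mu_S=\alpha_Se_S,\qquad \lambda_R-\mu_R=\alpha_Re_R-re_S.\tag{18}$$
So $\mathcal P_R=\mathcal R_R$. At a point of $\mathcal P_S$, the inequality $e_R\ge0$ would force $e_S>0$, contradicting $(1-m_S)e_S+m_Se_R<0$. Hence $\mathcal P_S\subseteq\mathcal R_S$. Conversely, a point of $\mathcal R_S$ lies in $\mathcal P_S$ if $e_S\ge0$, and in $\mathcal R_R$ if $e_S<0$. ∎

### C. Sufficient Conditions

**Lemma IV.5.** *Suppose that $K_i<\infty$ and $\lambda\in\mathcal L_i$, or that $K_i=\infty$ and $\lambda\in\mathcal R_i$. There is a linear form $V_i$ in $Q_S,Q_R,B_i$, with nonnegative coefficients, whose drift is negative under every pure law with an infinite queue. It involves $B_i$ only if $K_i=\infty$ and $\delta_i<q_i$.*

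*Proof.* First let $K_i<\infty$, and consider a pure law with $Q_j=\infty$. By (F3), (13) and (15),
$$x_j-c\ge x_j(1-x_i)\ge m_j(1-m_i).$$
If $j=S$, this says that $s_j\ge\mu_j$. If $j=R$, the same conclusion follows once we know $s_S\le\mu_S$. That inequality holds by (F3) when $Q_S=\infty$. When $Q_S<\infty$ we have $s_S=\lambda_S$, and Lemma IV.1 applied to $Q_S$ excludes $\lambda_S>\mu_S$.

Thus $d(Q_j)<0$ whenever $Q_j=\infty$. If $Q_j<\infty=Q_i$, then $d(Q_j)=0$, and $d(Q_i)<0$ by Lemma IV.4(b). There are finitely many pure laws, so $V_i=Q_j+\varepsilon Q_i$ works for small $\varepsilon>0$.

Now let $K_i=\infty$. By (7), any $p$ slightly above $a_j/(1-m_i)$ satisfies
$$p<m_j,\qquad a_j<p(1-m_i),\qquad a_i<m_i(1-p).$$
Let $Z=W_j+pB_i$ if $\delta_i<q_i$, and $Z=W_j$ otherwise. Consider a pure law with an infinite queue.

If $x_j\ge p$, then (15) gives $d(W_j)\le a_j-p(1-x_i)$. When $\delta_i<q_i$ we add $p\,d(B_i)=p(m_i-x_i)$, and otherwise we use $x_i\le q_i=m_i$. In both cases $d(Z)\le a_j-p(1-m_i)<0$.

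If $x_j<p$, then $Q_j<\infty=Q_i$ and $x_i\ge m_i$ by (F3). So $d(W_i)\le a_i-m_i(1-p)<0$. Since $d(Q_j)=0$, it follows that $d(Q_i)<0$ and $d(W_j)\le0$. The battery term, if present, also has nonpositive drift, so $d(Z)\le0$.

Hence $V_i=Z+\varepsilon W_i$ works for small $\varepsilon>0$. ∎

*Proof of Proposition III.1.*

*Step 1: the test function.* If some battery is finite, choose $i$ with $\lambda\in\mathcal L_i$. Lemma IV.5 applies, since $\mathcal L_i=\mathcal P_i\subseteq\mathcal R_i$ when $K_i=\infty$.

If both batteries are unlimited, choose $i$ with $e_i\ge e_j$, that is, $m_i-a_i\le m_j-a_j$. Since $\lambda\in\mathcal R$, (17) gives $\lambda\in\mathcal R_i$. If $V_i$ then involves $B_i$, we have
$$w_i=m_i-a_i\le m_j-a_j\le w_j.\tag{19}$$
Call equality throughout (19) a *tie*. In a tie $e_S=e_R$, so both $V_S$ and $V_R$ exist. Define
$$(V,\beta)=\begin{cases}(V_i,\ 0)&\text{if }V_i\text{ has no battery term},\\ (\min(V_S,V_R),\ \min(B_S,B_R))&\text{in a tie},\\ (V_i,\ B_i)&\text{otherwise}.\end{cases}$$
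Then $V$ has bounded increments, and $0\le V\le C(Q_S+Q_R+\beta)$ for a constant $C$.

*Step 2: from drifts to return times.* Let $\Phi$ be $\max(Q_S,Q_R)$ or $\max(Q_S,Q_R,\beta)$. Suppose that $V_i$ has negative drift under every pure law on the compact set $\{\Phi=\infty\}$. In a tie, suppose this of both forms.

For all large $n$, the expected sum of $n$ increments of $V_i$ is then at most $-1$ from every state of that set. Otherwise (F2) would give a stationary law on it with nonnegative drift. A coordinate of size at least $n$ is positive during the next $n$ slots, so replacing it by $\infty$ changes none of these increments. Therefore
$$\mathrm E_zV(X^n)\le V(z)-1\qquad\text{whenever }\Phi(z)\ge n\text{ and }V(z)<\infty.$$
In a tie, this follows by using the form that attains the minimum at $z$.

Fix such an $n$. Let $G=\{\Phi<n\}$ and $\tau=\min\{t\ge1:X^t\in G\}$. Azuma's inequality, applied at times $1,n+1,2n+1,\dots$, gives constants $C',\eta>0$ with
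$$\Pr\nolimits_z(\tau>t)\le e^{-\eta t}\qquad\text{for }t\ge C'(1+V(z)).\tag{20}$$

*Step 3: uniform excursion bounds.* We choose $\Phi$ and increasing sets $G_M\subseteq G$ with two properties:

- Almost surely, some $G_M$ contains all the states of $G$ that the path visits.
- For each $M$, the function $h_M(t)=\sup_{z\in G_M}\Pr_z(\tau>t)$ is summable.

Let $F_\infty$ be the face on which the queues are finite and all unlimited batteries are infinite.

Suppose first that $\beta\equiv0$, or that $F_\infty$ carries no stationary law. Take $\Phi=\max(Q_S,Q_R,\beta)$. A pure law with finite queues and $\beta=\infty$ can then occur only if $\beta=B_i$, $K_j=\infty$ and $B_j<\infty$. In that case (F1) and (12) give $c=w_j$ and $d(B_i)=w_i-w_j$, which is negative by (19). So Step 2 applies. Since $V$ is bounded on $G$, we may take $G_M=G$.

Suppose instead that $\beta\not\equiv0$ and that $F_\infty$ carries a stationary law. Take $\Phi=\max(Q_S,Q_R)$, so that Step 2 applies by Lemma IV.5. Let $b$ be the smallest level among the unlimited batteries, and put $G_M=G\cap\{\beta\le b+M\}$.

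The first property is trivial if $\beta\equiv b$. Otherwise both batteries are unlimited and $w_i<w_j$. The process
$$J=(B_j-W_j)-(B_i-W_i)\tag{21}$$
has bounded increments with conditional mean $w_j-w_i$ in every state. Hence $J^t/t\to w_j-w_i>0$, so $J$ is bounded below almost surely. The queues are bounded on $G$, and the first property follows.

For the second property, note that $G\cap F_\infty$ is a finite subset of a positive recurrent face. So $h(t)=\max_{z\in G\cap F_\infty}\Pr_z(\tau>t)$ is summable. For $z\in G_M$, the bound (20) holds once $t\ge C_M(1+b)$, for some $C_M\ge1$. For smaller $t$, no unlimited battery is empty during the first $t'=\lfloor t/C_M\rfloor-1$ slots, so the queues move as they do on $F_\infty$. For large $t$ we obtain $h_M(t)\le e^{-\eta t}+h(t')$, which is summable.

*Step 4: substability.* The total queue is below $2n$ on $G$ and grows by at most two per slot. Splitting at the last visit to $G$ gives
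$$\Pr(Q_S^t+Q_R^t>2n+2k)\le\Pr(\tau>t)+\Pr(X\text{ visits }G\setminus G_M)+\sum_{u>k}h_M(u).$$
Letting $t$, $k$ and $M$ tend to infinity, in that order, proves substability.

Moreover, $\sum_u h_M(\lfloor\varepsilon u\rfloor)<\infty$ for every $\varepsilon>0$. By the Borel–Cantelli lemma, only finitely many excursions from $G$ that start at a time $u$ last longer than $\varepsilon u$. Hence
$$Q_S^t+Q_R^t=o(t)\quad\text{almost surely.}\tag{22}$$

*Step 5: convergence.* If both batteries are finite, the whole chain is bounded in probability. Being irreducible and aperiodic, it converges in law.

Suppose that exactly one battery is unlimited. If the chain is positive recurrent, it converges. Otherwise the probability of each finite set tends to zero, so that battery tends to infinity in probability. By (F2) and substability, $F_\infty$ then carries a stationary law. For fixed $u$, with probability tending to one, the queues move during $[t-u,t]$ as they do on $F_\infty$. The queues and the finite battery at time $t-u$ are bounded in probability, uniformly in $t$ and $u$. Letting $t\to\infty$ and then $u\to\infty$ shows that the queues converge to their stationary law on $F_\infty$.

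Finally, let both batteries be unlimited, and name the nodes so that $w_i<w_j$. By (19), $V$ does not involve $B_j$. Steps 2–4 therefore also apply to a chain started with $B_j=\infty$, where $\beta$ is $0$ or $b$. By the preceding paragraph, the queues of that chain converge in law from every such state.

In the actual network, (21) and (22) give $B_j^t\to\infty$ almost surely. So setting $B_j=\infty$ at time $u$ leaves the entire queue path unchanged, with probability tending to one as $u\to\infty$. The queue laws are thus uniformly approximated by convergent sequences, and they converge. The limit is proper by substability. ∎

### D. Necessary Conditions

*Proof of Proposition III.2.* In case 1, set both queues to $\infty$. By (F3), every path limit has $d(Q_i)=\lambda_i-\mu_i>0$ for both nodes.

In case 2, set $Q_i=\infty$. By Lemma IV.4(a), every path limit has $d(Q_i)=\lambda_i-\sigma_i(\lambda_j)>0$.

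In case 3, again set $Q_i=\infty$. As in the proof of Lemma IV.4, every component of a path limit has $x_i=m_i$ and $d(Q_j)\le0$. By (F2), each has $d(Q_j)=0$. Each also has $c=x_ix_j$, by (F3) or Lemma IV.3. The calculation behind (16) gives $s_i=\ell_i(\mu_j)=\mu_i<\lambda_i$.

In all three cases, Lemma IV.1 applies to the face on which all coordinates are finite. ∎

### E. The Closure

*Proof of Proposition III.4.* (a) For finite $K_i$, the rate $m_i$ in (4) is continuous in $q_i$, with limits $0$ and $\delta_i$ at the two ends. So for every capacity, $m_i$ takes all values in $(0,\delta_i)$.

A point of $\mathcal C(\infty,\infty)$ lies in $\mathcal R$ for some $m_S\le\delta_S$ and $m_R\le\delta_R$. The inequalities in (7) are strict, so both rates may be lowered slightly. They can then be realized with the given capacities, and Proposition III.3 applies.

(b) The Cauchy–Schwarz inequality gives
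$$(\sqrt{a_S}+\sqrt{a_R})^2\le\frac{a_i}{m_i}+\frac{a_j}{1-m_i}.$$
If the left side exceeds one, then $\lambda_i>\ell_i(\lambda_j)$ for both $i$. With unlimited batteries, one of the cases of Proposition III.2 then holds.

Now let $K_i<\infty$ and $\lambda\in\Gamma$. Choose the transmission probabilities so that $m_i=\sqrt{a_i}$ and $\sqrt{a_j}<m_j<\delta_j$. Then (6) holds and $e_j<0<e_i$. By (18), $\lambda_j<\mu_j$, and by (10),
$$\lambda_i=\ell_i(\lambda_j)<\sigma_i(\lambda_j).$$
Proposition III.1 gives stability at $\lambda$ and at slightly larger $\lambda_i$.

(c) Here $r=\alpha_R=1$, and $\mu_R=\delta_R-m_S>0$ for $q_R\ge\delta_R$. Any limit point of the stationary laws of the reduced chain is stationary for $q_R=1$, $\lambda_R=0$, and has $d(Q_R)=0$. It puts no mass on $Q_R=\infty$, where the drift is $-(1-m_S)$.

In the limit chain a nonempty relay always transmits. Its queue then cannot grow, and it falls whenever $S$ is silent. In stationarity, therefore, $Q_R\le1$ and $Q_R^{t+1}=T_S^t$. So $s_S=m_S-\Pr(T_S^t=T_S^{t+1}=1)$.

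Dropping the index $S$ and using detailed balance,
$$\Pr(T^t=T^{t+1}=1)=q\,[m-\pi(1)q(1-\delta)]=q\,[m-\delta\pi(0)]=qm-\delta(q-m).$$
Hence $s_S=m(1-m)+(q-m)(\delta-m)$ at every limit point, which is (11). ∎

## V. Conclusion

We determined the stability region of an energy harvesting source and relay, up to finitely many critical curves, for all battery capacities and nondegenerate Bernoulli inputs. The outer bound of [1] is exact in this sense for unlimited batteries. At the corresponding attempt rates it is an inner bound for finite ones, because a finite battery spaces out transmissions and lowers the collision rate. At high harvesting rates, this supports traffic beyond the reach of unlimited storage. The behavior on the critical curves, the best choice of capacities, and multipacket reception are not settled here.
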